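# Undecidability of Fault Estimation and Observer Linearization by Output Injection in Multi-Output Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*:

Fault estimators with linear dynamics and additive nonlinear output injection are known to be characterized by a parity condition whose order must be chosen in advance. We prove that no algorithm decides whether such an estimator exists for some order, and that the least order has no computable bound. The same holds for fault detection with this filter structure, and for the classical problem of immersing a multi-output system into a linear system modulo output injection. The results already hold for a one-parameter family of quadratic systems of fixed dimension, in which the outputs are state coordinates, every trajectory is periodic, and the only fault is a constant bias of one sensor. The proof associates a plant with every Diophantine equation. If the equation is solvable in natural numbers, the three problems have global polynomial solutions. Otherwise none has a smooth solution on any nonempty open set, even if the fault estimate is only required to converge.

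*Keywords*: Fault estimation, output injection, immersion, observer error linearization, Hilbert's tenth problem

## 1. Introduction

Observers with linear error dynamics are easy to tune and to analyze, so it is important to know which nonlinear systems admit them. When the observer form must be reached by a change of coordinates, there are finite tests (Krener & Isidori, 1983; Krener & Respondek, 1985; see also Xu et al., 2026). The conditions are restrictive, which led to the study of immersions into observer forms of higher dimension (Lévine & Marino, 1986; Jouan, 2003; Back & Seo, 2004).

A second way to enlarge the class is to estimate only one quantity. Kravaris & Venkateswaran (2021) characterized functional observers with linear error dynamics. Venkateswaran & Kravaris (2025) did so for fault estimators, and their Proposition 1′ allows nonlinear output injection. They point out that the resulting condition is more difficult to verify than the one for purely linear filters.

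These characterizations contain a free integer, the order of the observer, and failure at one order does not exclude success at a higher one. A designer needs to know when the search can stop. For the related problem of appending integrators to the outputs, Yu et al. (2006) showed that the number of integrators cannot be bounded in terms of the numbers of states and outputs. An example of that kind does not exclude a bound computed from the model, or another existence test.

We show that neither is available for fault estimation, fault detection or immersion by output injection in multi-output polynomial systems. From a polynomial $P$ of degree at most $m$ we build a quadratic plant that admits a fault estimator exactly when $P$ has a zero in natural numbers. If $\nu$ is a zero with least sum of entries $|\nu|$, the least order of an estimator satisfies

$$|\nu|+2\;\le\; s_{\min}\;\le\;10|\nu|+4m+10 .$$

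The reduction uses a known device: substituting Euler operators into $P$ gives a partial differential equation whose monomial solutions correspond to the zeros of $P$ (see Adler, 1969; Denef & Lipshitz, 1984; Abramov & Petkovšek, 2012). The new step is to make one autonomous plant impose both this equation and polynomiality on every smooth parity relation that involves a chosen sensor, whatever its order and however small its domain.

Section 2 formulates the problems and states the main theorem. Section 3 constructs the plant, and Section 4 solves its design conditions. Section 5 derives undecidability.

## 2. Estimation, detection and immersion using output injection

Consider a process with a constant sensor fault:

$$\dot x=F(x),\qquad y=H(x)+Jf,\qquad \dot f=0, \tag{2.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $f\in\mathbb R$ and $J$ is constant. We study filters of order $s$ of the form

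$$\dot z=Az+\beta(y),\qquad \hat f=Cz+\delta(y),\qquad z\in\mathbb R^s. \tag{2.2}$$

All maps are smooth, meaning $C^\infty$. We write $L$ for the Lie derivative along (2.1), and $\mathbb N=\{0,1,2,\dots\}$.

The *design conditions* for a scalar target $q$ require a map $T$ with

$$LT=AT+\beta(y),\qquad CT+\delta(y)=q. \tag{2.3}$$

They imply $\hat f-q=Ce^{At}\big(z(0)-T|_{t=0}\big)$. For $q=f$, they are conditions (3.24)–(3.25) of Venkateswaran & Kravaris (2025) with a step exo-system.

Each of the following problems is posed on a nonempty open set $\Omega$. A solution is *global* if $\Omega$ is the whole space.

**(E) Estimation.** Find a filter (2.2) with $A$ Hurwitz such that $\hat f(t)\to f$ whenever $(x(0),f)\in\Omega$. The maps $\beta,\delta$ need only be defined on an open set containing the outputs that occur. The estimator is *exact* if (2.3) holds with $q=f$.

**(D) Detection.** Find a filter (2.2) with $A$ Hurwitz that satisfies (2.3) with $q=0$ for $f=0$ and $x\in\Omega$, and that reads the faulty sensor. The last requirement means that $\delta$ or some $CA^k\beta$ has a nonzero derivative in the direction $J$ somewhere on $H(\Omega)$.

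**(I) Immersion modulo output injection.** For $f=0$, find $T:\Omega\to\mathbb R^s$, matrices $A,C$, a map $\beta$ and a local diffeomorphism $\psi$ of the output space such that $LT=AT+\beta(y)$ and $CT=\psi(y)$. The solution is *strict* if $\psi$ is the identity and $(C,A)$ is observable.

### Parity relations

Let $V=\sum_k\lambda^kV_k$ be a polynomial in an indeterminate $\lambda$, with functions as coefficients. Put $V[L]=\sum_kL^kV_k$. Telescoping gives

$$V[L]=0\iff V=(\lambda-L)X\ \text{ for a polynomial } X \text{ in }\lambda, \tag{2.4}$$

and then $X=\sum_k\sum_{j<k}\lambda^jL^{k-1-j}V_k$.

The next proposition is Proposition 1′ of Venkateswaran & Kravaris (2025), written for a general target and with the opposite sign convention.

**Proposition 1:** *Let $\alpha(\lambda)=\sum_{k\le s}\alpha_k\lambda^k$ be real and monic of degree $s$. Conditions (2.3) can be satisfied with $\det(\lambda I-A)=\alpha(\lambda)$ if and only if there is $v=\sum_{k\le s}\lambda^kv_k(y)$ such that*

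$$v[L]=\alpha(L)q. \tag{2.5}$$

**Proof:** i) *Necessity*: Apply $C\operatorname{adj}(LI-A)$ to $(LI-A)T=\beta$. This gives (2.5) with

$$v=\alpha(\lambda)\big(\delta+C(\lambda I-A)^{-1}\beta\big). \tag{2.6}$$

ii) *Sufficiency*: Set $\delta=v_s$, $\beta_{k+1}=v_k-\alpha_kv_s$ and $T_s=q-v_s$. Define

$$T_k=LT_{k+1}+\alpha_kT_s-\beta_{k+1},\qquad k=s-1,\dots,0.$$

Condition (2.5) says that $T_0=0$. Hence $T=(T_1,\dots,T_s)$ satisfies (2.3) with $(C,A)$ in observer canonical form. □

If $F,H,q,v$ are polynomial, this construction gives polynomial $T,\beta,\delta$.

**Theorem 1:** *Let $P$ be a nonzero real polynomial in $r$ variables, of degree at most $m$. The process $\Sigma_P$ of the form (2.1) constructed in Section 3 has the following properties.*

*(a) $F$ has degree two, $H$ is a coordinate projection, and the fault affects one real output. Every trajectory is $2\pi$-periodic. The pair $(x,f)$ satisfies the observability rank condition outside a proper linear subspace.*

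*(b) Suppose $P(\nu)=0$ with $\nu\in\mathbb N^r$, and put $s_0=10|\nu|+4m+10$. For every real monic Hurwitz polynomial $\alpha$ of degree at least $s_0$, there is a global exact estimator with characteristic polynomial $\alpha$, which solves (E) and (D). Problem (I) has a global strict solution of order at most $2s_0+11p$. In all cases the maps are polynomial.*

*(c) Suppose (E), (D) or (I) has a solution of order $s$ on some nonempty open set. Then $P$ has a zero $\nu\in\mathbb N^r$ with $|\nu|\le s-2$. The same follows if (2.3) holds with $q=f$ and $A$ Hurwitz on some nonempty open set.*

## 3. A plant built from a Diophantine equation

### Encoding the equation

Put $\mu=\lambda-\mathrm i$, where $\mathrm i^2=-1$, and $N=4m+1$. For functions of $(\sigma,u_1,\dots,u_r)$, write $\partial_0=\sigma\,\partial/\partial\sigma$ and $\partial_j=\partial/\partial u_j$ for $j\ge1$.

We use the letters $D_0,\dots,D_r,U_1,\dots,U_r$, which act as operators by

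$$D_j=\mu^{-1}\partial_j,\qquad U_j=\text{multiplication by }u_j .$$

A word acts by composition, rightmost letter first. Let $W$ be the set of words of length between $1$ and $N$ whose rightmost letter is some $D_j$.

Let $P_\gamma$, $\gamma\in\mathbb N^r$, be the coefficients of $P$, and put $\Theta_j=D_j+U_jD_j(D_0+\mathrm iD_0^2)$. Expand, without commuting any letters,

$$Q=D_0\sum_\gamma P_\gamma\,(D_0^2+\mathrm iD_0^3)^{m-|\gamma|}\,\Theta_1^{\gamma_1}\cdots\Theta_r^{\gamma_r}=\sum_{\omega\in W}\ell_\omega\,\omega . \tag{3.1}$$

Note that $\ell_\omega=0$ unless the leftmost letter of $\omega$ is $D_0$. Define

$$\zeta_j=\mu^2+\lambda u_j,\qquad \theta_j=\lambda^{-1}\zeta_j\partial_j,\qquad \zeta^\nu=\prod_j\zeta_j^{\nu_j}.$$

On functions $\sigma g$ with $g$ independent of $\sigma$, the letter $D_0$ acts as $\mu^{-1}$. Thus $\Theta_j$ acts as $\lambda\mu^{-3}\theta_j$, and $D_0^2+\mathrm iD_0^3$ acts as $\lambda\mu^{-3}$. For such $g$,

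$$Q(\sigma g)=\lambda^m\mu^{-3m-1}\,\sigma\,P(\theta)g,\qquad\text{and}\qquad P(\theta)\zeta^\nu=P(\nu)\zeta^\nu . \tag{3.2}$$

In particular $Q\ne0$.

Let $\xi=(\xi_*,(\xi_\omega)_{\omega\in W})$ be a row vector, and abbreviate $\xi_\emptyset=\sigma\xi_*$, where $\emptyset$ is the empty word. With further variables $a_0,\dots,a_r$, consider the following linear forms $\Lambda(\xi)$:

$$
\begin{array}{lll}
\text{type 1:} & \xi_* & \\
\text{type 2:} & \xi_\omega-\sum_{j=0}^r a_j\,\xi_{D_j\omega} & (\omega\in W\cup\{\emptyset\},\ |\omega|<N)\\
\text{type 3:} & u_j\,\xi_\omega-\xi_{U_j\omega} & (\omega\in W,\ |\omega|<N,\ 1\le j\le r)\\
\text{type 4:} & \sum_{\omega\in W}\ell_\omega\,\xi_\omega . &
\end{array}
\tag{3.3}
$$

Let $M$ be the matrix with one column for each form, defined by $(\xi M)_\Lambda=\Lambda(\xi)$. Its entries are affine in $(a,u,\sigma)$, and $\sigma$ occurs only in row $*$.

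### The plant

The *base* of the plant has real states:

$$a_j^{(4)}+20\,\ddot a_j+64\,a_j=0\quad(j=0,\dots,r,*),\qquad \dot u_j=a_j\quad(j=1,\dots,r),\qquad \dot\sigma=a_0\sigma. \tag{3.4}$$

Oscillator $j$ has state $(a_j,b_j)$, where $b_j=(b_{j1},b_{j2},b_{j3})$ lists the first three derivatives of $a_j$. We write $L_0$ for the Lie derivative along (3.4).

The remaining states are complex, each standing for two real states:

$$\dot\varphi=\mathrm i\varphi,\qquad \dot\eta_\omega=(M\varphi)_\omega\quad(\omega\in W),\qquad \dot\eta_*=(2\mathrm i+a_*)\eta_*+(M\varphi)_* . \tag{3.5}$$

The vector $\varphi$ has one entry $\varphi_\Lambda$ for each form, and $\varphi_*$ denotes the entry of type 1. The measurements are

$$y=\big(a,\;u,\;\sigma,\;(\eta_\omega)_{\omega\in W},\;\eta_*+f\big). \tag{3.6}$$

Thus $b$ and $\varphi$ are unmeasured, and $f$ biases the sensor of $\operatorname{Re}\eta_*$. Equations (3.4)–(3.6) define $\Sigma_P$.

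**Proposition 2:** *$\Sigma_P$ has the properties in Theorem 1(a).*

**Proof:** The statements about $F,H,J$ are immediate.

i) *Periodicity*: Each $a_j$ is a combination of sinusoids of frequencies 2 and 4. Hence $u$, $\sigma$, $M$ and $\Gamma(t)=\exp\big(-\int_0^t(2\mathrm i+a_*)\big)$ are $\pi$-periodic. The derivatives of $\eta_\omega$ and $\Gamma\eta_*$ change sign under $t\mapsto t+\pi$, because $\varphi$ does. Their integrals over an interval of length $2\pi$ therefore vanish.

ii) *Observability*: Suppose $(a_0,b_0)\neq0$, so that $a_0(t)$ is nonconstant. By analyticity, it suffices to show that a solution of the variational equation with identically zero output is zero. For such a solution the variations of the base and of the $\eta_\omega$ vanish. Write the variation of $\varphi$ as $e^{\mathrm it}c$. Then $(M(t)c)_\omega=0$ for all $t$ and all $\omega\in W$.

Say that a form of type 2 or 3 *produces* the longer words occurring in it. Each word of $W$ is produced by exactly one form. Assume $c_\Lambda=0$ for all forms producing words of length greater than $k$, and let $\Lambda$ produce words of length $k$. Denote the entry of $c$ of type 4 by $c_4$.

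- If $\Lambda$ has type 2, row $D_0\omega$ reads $a_0(t)c_\Lambda=\ell_{D_0\omega}c_4$, so $c_\Lambda=0$.
- If $\Lambda$ has type 3, row $U_j\omega$ reads $c_\Lambda=0$.

By descending induction, all entries of types 2 and 3 vanish. Then $c_4=0$, since $Q\neq0$. Finally, the variation of $\eta_*$ equals $-\Delta f$, where $\Delta f$ is the variation of $f$. This gives $(2\mathrm i+a_*(t))\Delta f=e^{\mathrm it}c_*$. Averaging yields $\Delta f=0$, and then $c_*=0$. □

## 4. Solution of the design conditions

We first prove that a parity relation involving $\eta_*$ forces a zero of $P$, and then construct a relation from a zero.

A *box* is a product of open intervals. A function is *polynomial in* some variables if it is a polynomial in them whose coefficients are smooth, possibly complex, functions of the others.

### Two lemmas

**Lemma 1:** *Let $w$ and $\vartheta$ be disjoint groups of real coordinates. Let $\mathcal L=w'\cdot\partial_w+\mathcal L'$ be a polynomial vector field, where the entries of $w'$ are distinct coordinates from $\vartheta$ and $\mathcal L'$ does not raise the degree in $\vartheta$. Let $V_0,\dots,V_s$ be smooth on a box and independent of $\vartheta$. If $\sum_k\mathcal L^kV_k=0$, then every $V_k$ is polynomial in $w$.*

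**Proof:** The function $\mathcal L^kV_k$ has degree at most $k$ in $\vartheta$, and its part of degree $k$ is $(w'\cdot\partial_w)^kV_k$. Suppose $V_j$ is polynomial in $w$ for all $j>k$. Then so is $\mathcal L^jV_j$. The part of degree $k$ of the identity now shows that all $w$-derivatives of $V_k$ of order $k$ are polynomial in $w$. Hence so is $V_k$, and descending induction applies. □

**Lemma 2:** *Let $(a,b_1,b_2,b_3)$ be the state of one oscillator in (3.4), with Lie derivative $\mathcal N$. Let $Z,E$ be linear operators on a complex vector space $\mathcal V$. Suppose that $X\in\mathcal V[a,b]$ satisfies*

$$(Z-aE-\mathcal N)X\in\mathcal V[a]. \tag{4.1}$$

*(i) If $E$ is injective, then $X$ is independent of $(a,b)$.*

*(ii) If $EZ=ZE$, then $E^KX$ is independent of $(a,b)$ for all large $K$.*

**Proof:** Give $a,b_1,b_2,b_3$ the weights $1,2,3,4$. The operator $\mathcal N_1=b_1\partial_a+b_2\partial_{b_1}+b_3\partial_{b_2}$ raises weight by one, and $\mathcal N-\mathcal N_1$ lowers weight.

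Fix $k\ge2$ and a scalar parameter $e$. On pairs consisting of a scalar polynomial $Y$, homogeneous of weight $k-1$, and a scalar $c$, define

$$\Phi_e(Y,c)=(ea+\mathcal N_1)Y+c\,a^k .$$

We claim that $\Phi_1$ is injective. Suppose $\Phi_1(Y,c)=0$. Substitute $a=-t+\varepsilon t^2$, and its $t$-derivatives for $b_1,b_2,b_3$. This gives $dY/dt+aY=-ca^k$. The function

$$\varrho=(2\pi)^{-1/2}e^{-t^2/2}\,(1+\varepsilon t^3/3)$$

satisfies $d\varrho/dt\equiv a\varrho$ modulo $\varepsilon^2$. Integration by parts therefore gives $c\int_{\mathbb R}a^k\varrho\,dt\equiv0$ modulo $\varepsilon^2$. The Gaussian moments give, modulo $\varepsilon^2$,

$$\int_{\mathbb R}a^k\varrho\,dt\equiv\begin{cases}(k-1)!! & k\text{ even},\\[2pt] \varepsilon\big(k\cdot k!!-\tfrac13(k+2)!!\big)=\tfrac23(k-1)\,k!!\,\varepsilon & k\text{ odd}.\end{cases}$$

This is nonzero for $k\ge2$, so $c=0$. Then $Y=0$, because multiplication by $a$ raises the ordinary degree and $\mathcal N_1$ does not. The claim follows.

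Let $(S_eY)(a,b)=Y(ea,eb)$. Since $\Phi_e(S_eY,e^kc)=S_e\Phi_1(Y,c)$, the matrix of $\Phi_e$ has a left inverse with entries in $\mathbb C[e,e^{-1}]$. Hence there are a polynomial matrix $\Psi(e)$ and an integer $K$ with

$$\Psi(e)\Phi_e=e^KI.$$

This polynomial identity remains valid when $e$ is replaced by $E$.

Now suppose that the top-weight component $Y$ of $X$ has weight $k-1\geq1$. The component of weight $k$ in (4.1) reads $\Phi_E(Y,c)=0$ for some $c\in\mathcal V$. Hence $E^KY=0$. In case (i) this is a contradiction. In case (ii), $E^KX$ again satisfies (4.1) and has smaller weight, so induction finishes the proof. □

### Necessity

Derivatives with respect to complex states are Wirtinger derivatives. For a real function, $\partial/\partial\eta_*$ vanishes exactly when both real partial derivatives vanish.

**Proposition 3:** *Let $f=0$. Let $v=\sum_{k\le s}\lambda^kv_k(y)$ be real and smooth, with $v[L]=0$ on an open set on which $\partial v/\partial\eta_*$ is not identically zero. Then $P$ has a zero $\nu\in\mathbb N^r$ with $|\nu|\le s-2$.*

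**Proof:** *Step 1: Differentiating the relation.* Shrink the open set to a box on which $\sigma\ne0$ and $\partial v/\partial\eta_*\not\equiv0$. Apply Lemma 1 with $w=a_j$ and $\vartheta=w'=b_{j1}$, for each $j$. Apply it also with $w=\eta_*$ and $\vartheta=w'=\varphi_*$, regarded as pairs of real coordinates. It follows that $v$ is polynomial in $(a,\eta_*,\bar\eta_*)$. Its Lie derivatives are also polynomial in $(b,\varphi,\bar\varphi)$. The relation therefore extends to all values of $a,b,\varphi,\eta_*$.

By (2.4), $v=(\lambda-L)X$, where $X$ is polynomial in these variables and has degree at most $s-1$ in $\lambda$. Put

$$\xi_*=\frac{\partial X}{\partial\eta_*},\qquad \xi_\omega=\frac{\partial X}{\partial\eta_\omega},\qquad h_\Lambda=\frac{\partial X}{\partial\varphi_\Lambda}.$$

Differentiating $v=(\lambda-L)X$ gives

$$(\lambda-2\mathrm i-a_*-L)\xi_*=\partial v/\partial\eta_*, \tag{4.2}$$

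$$(\lambda-L)\xi_\omega=\partial v/\partial\eta_\omega, \tag{4.3}$$

$$(\mu-L)h_\Lambda=\Lambda(\xi). \tag{4.4}$$

In particular $\xi_*\not\equiv0$.

*Step 2: $\xi_*$ is independent of $a,b,\varphi,\eta_*$.* Equation (4.2) has the form (4.1) for oscillator $*$, with

$$E=1+\eta_*\frac{\partial}{\partial\eta_*}+\bar\eta_*\frac{\partial}{\partial\bar\eta_*}.$$

Here $\mathcal V$ consists of the functions of all the other variables that are polynomial in $\lambda,\eta_*,\bar\eta_*$. The operator $E$ multiplies each monomial in $\eta_*,\bar\eta_*$ by a positive integer, so it is injective. By Lemma 2(i), $\xi_*$ is independent of $(a_*,b_*)$.

The coefficient of $a_*$ in (4.2) now shows that $E\xi_*$, and hence $\xi_*$, is independent of $(b,\varphi)$. The coefficients of $b_{j1}$, $\varphi_*$ and $\bar\varphi_*$ in (4.2) then show that $\xi_*$ is independent of $a_j$, $\eta_*$ and $\bar\eta_*$.

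Fix values of the $\eta_\omega$ for which $\xi_*\not\equiv0$, and set $\varphi=0$ and $\eta_*=0$. This defines an invariant submanifold, on which $L$ restricts to $L_0$. From now on all functions, and equations (4.3)–(4.4), are restricted to it. We use $u_0=\log|\sigma|$ as a coordinate and write $u=(u_0,\dots,u_r)$ for the rest of this proof. Then $\partial_0=\partial/\partial u_0$, and $L_0$ is a linear vector field that commutes with $\partial_0$.

*Step 3: $\xi_*$ is a polynomial in $u$ of degree at most $s-2$.* Write $\xi_*=\sum_{k\le s-1}\mu^kV_k(u)$. Equation (4.4) of type 1, together with (2.4) in the indeterminate $\mu$, gives $\sum_kL_0^kV_k=0$. By Lemma 1 with $w=u$, $w'=(a_0,\dots,a_r)$ and $\vartheta=(a,b)$, every $V_k$ is a polynomial.

Since $L_0$ is linear, the homogeneous parts $V_k^{(d)}$ of any fixed degree $d$ satisfy the same identity. Suppose they are not all zero, and let $k$ be the largest index with $V_k^{(d)}\ne0$. The part of degree $k$ in $(a,b)$ gives $\big(\sum_{j=0}^ra_j\partial_j\big)^kV_k^{(d)}=0$. Hence $d<k\le s-1$.

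*Step 4: Removing the dependence on the oscillators.* We use the following fact.

> Let $Y$ be polynomial in $(\lambda,a,b)$ and smooth in $u$, and let $c\in\mathbb C$. If $(\lambda-c-L_0)Y$ is independent of $b$, then $\partial_0^KY$ is independent of $(a,b)$ for all large $K$.

To prove it, apply Lemma 2(ii) to oscillator $0$ with $E=\partial_0$. For large $K$, the function $Y'=\partial_0^KY$ is independent of $(a_0,b_0)$. The coefficient of $a_0$ in $(\lambda-c-L_0)Y'$ is $-\partial_0Y'$, which is therefore independent of $b$. The coefficient of $b_{j1}$ in $(\lambda-c-L_0)\partial_0Y'$ must vanish, so $\partial_0Y'$ is also independent of every $a_j$. This proves the fact.

Put $\tilde\xi_\omega=\partial_0^K\xi_\omega$ for $\omega\in W\cup\{\emptyset\}$, and $\tilde h_\Lambda=\partial_0^Kh_\Lambda$. By Step 2, (4.3) and the fact, every $\tilde\xi_\omega$ depends only on $(\lambda,u)$ when $K$ is large.

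The forms of types 2–4, written in terms of $\xi_\emptyset$ and the $\xi_\omega$, have coefficients independent of $u_0$. For them (4.4) gives $(\mu-L_0)\tilde h_\Lambda=\Lambda(\tilde\xi)$, and the right side is independent of $b$. Apply the fact again and enlarge $K$. Now $\tilde h_\Lambda$ also depends only on $(\lambda,u)$, so

$$\mu\tilde h_\Lambda-\sum_{j=0}^ra_j\,\partial_j\tilde h_\Lambda=\Lambda(\tilde\xi). \tag{4.5}$$

*Step 5: Recovering the equation.* Compare the coefficients of $1,a_0,\dots,a_r$ in (4.5).

- For type 2, we get $\tilde\xi_\omega=\mu\tilde h_\Lambda$ and $\tilde\xi_{D_j\omega}=\partial_j\tilde h_\Lambda$. Thus $\tilde\xi_{D_j\omega}=D_j\tilde\xi_\omega$.
- For types 3 and 4, we get $\Lambda(\tilde\xi)=\mu\tilde h_\Lambda$ and $\partial_0\tilde h_\Lambda=0$. After increasing $K$ by one, $\Lambda(\tilde\xi)=0$.

Induction on word length gives $\tilde\xi_\omega=\omega\,\tilde\xi_\emptyset$ for every $\omega\in W$. The form of type 4 then gives

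$$Q\,\tilde\xi_\emptyset=0,\qquad\text{where}\quad\tilde\xi_\emptyset=\sigma\,(1+\partial_0)^K\xi_* .$$

Let $g(\lambda,u_1,\dots,u_r)\ne0$ be the coefficient of the highest power $u_0^d$ in $\xi_*$. The coefficient of $u_0^d$ in the polynomial $\sigma^{-1}Q\tilde\xi_\emptyset$ is $\sigma^{-1}Q(\sigma g)$. By (3.2), $P(\theta)g=0$.

Over $\mathbb C(\lambda)$, the products $\zeta^\nu$ with $|\nu|\le s-2$ form a basis of the polynomials of degree at most $s-2$ in $u_1,\dots,u_r$. Expand $g$ in this basis. By (3.2), every $\nu$ with a nonzero coefficient is a zero of $P$. □

### Sufficiency

**Proposition 4:** *Let $P(\nu)=0$ with $\nu\in\mathbb N^r$, and let $s_0=10|\nu|+4m+10$. There is a polynomial $v(\lambda,y)$ with complex coefficients and degree $s_0$ in $\lambda$ such that:*

*(i) its leading coefficient in $\lambda$ is the measurement $\eta_*+f$;*

*(ii) $v[L]=c\,f$ for all $(x,f)$, with a constant $c\ne0$.*

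**Proof:** Define

$$\chi(z)=\prod_{k=1}^{2|\nu|+2}(z^2+4k^2).$$

Let $G$ be a polynomial in $(a,u_1,\dots,u_r)$ of degree at most $|\nu|+1$. Along a base trajectory, $G$ is a trigonometric polynomial with frequencies $2k$, $|k|\le2|\nu|+2$. If $\langle G\rangle$ denotes its time average, then

$$\chi(L_0)G=\chi(0)\langle G\rangle,\qquad L_0\chi(L_0)G=0. \tag{4.6}$$

Set

$$\xi_*=\mu^N\chi(\mu)\chi(\lambda)\,\zeta^\nu,\qquad \xi_\omega=\omega(\sigma\xi_*).$$

The polynomial $\xi_*$ is monic in $\lambda$, of degree $N+8|\nu|+8+2|\nu|=s_0-1$. Each word of $W$ contributes between $1$ and $N$ factors $\mu^{-1}$. So each $\xi_\omega$ is a polynomial in $(\lambda,u,\sigma)$, of degree less than $s_0-1$ in $\lambda$.

For every form $\Lambda$, there is a polynomial $h_\Lambda$ in $\lambda$ and the base variables with $(\mu-L_0)h_\Lambda=\Lambda(\xi)$:

- For type 1, (4.6) gives $\xi_*=\big(\mu\chi(\mu)-L_0\chi(L_0)\big)\,\mu^{N-1}\chi(\lambda)\zeta^\nu$. The operator in parentheses is divisible by $\mu-L_0$.
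- For type 2, take $h_\Lambda=\xi_\omega/\mu$. This is a polynomial because $|\omega|<N$.
- For types 3 and 4, take $h_\Lambda=0$. Indeed $\Lambda(\xi)=0$, by the definition of $\xi_\omega$ and by (3.2) respectively.

Let $X=\xi_*\eta_*+\sum_\omega\xi_\omega\eta_\omega+\sum_\Lambda h_\Lambda\varphi_\Lambda$. The terms containing $\varphi$ cancel in $(\lambda-L)X$, leaving

$$v:=(\lambda-L)X=v_*\eta_*+\sum_{\omega\in W}\big((\lambda-L_0)\xi_\omega\big)\eta_\omega,\qquad v_*=(\lambda-2\mathrm i-a_*-L_0)\xi_* .$$

This expression involves only measured states, and its leading term is $\lambda^{s_0}\eta_*$. Regard it as a function of $y$. Then (i) holds, and $v[L]=0$ for $f=0$ by (2.4).

For general $f$, replacing $\eta_*$ by $\eta_*+f$ gives $v[L]=f\,v_*[L_0]$. The polynomial $v_*$ is $\chi(\lambda)$ times a polynomial in $\lambda$ whose coefficients have degree at most $|\nu|+1$ in $(a,u_1,\dots,u_r)$. By (4.6),

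$$v_*[L_0]=\big\langle v_*|_{\lambda=0}\big\rangle .$$

At $\lambda=0$ we have $\zeta_j=-1$, so $\xi_*$ equals the nonzero constant $c_0=(-\mathrm i)^N\chi(-\mathrm i)\chi(0)(-1)^{|\nu|}$. Since $\langle a_*\rangle=0$, (ii) holds with $c=-2\mathrm i\,c_0$. □

### Proof of Theorem 1

Part (a) is Proposition 2.

*Part (b).* Take $v$ and $c$ from Proposition 4. Let $\hat v$ be the coefficientwise real part of $\alpha(0)v/c$. Then $\hat v[L]=\alpha(0)f=\alpha(L)f$, and Proposition 1 gives a global exact estimator with polynomial maps. Since $\alpha(0)\ne0$, the polynomial $\hat v$ depends on the faulty output. Setting $f=0$ therefore solves (D).

For (I), let $f=0$. Every real output $y_j$ satisfies a polynomial relation

$$L^{s_j}y_j=\sum_{k<s_j}L^kv_{jk}(y),$$

obtained as follows.

- For $\operatorname{Re}\eta_*$ and $\operatorname{Im}\eta_*$, take real and imaginary parts in Proposition 4. Here $s_j=s_0$.
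- For $\sigma$, use $L\sigma=a_0\sigma$.
- Every other output is a trigonometric polynomial in $t$ with integer frequencies of modulus at most 5. It is annihilated by $L\prod_{k=1}^5(L^2+k^2)$, which has order 11.

Apply Proposition 1 to each relation, with $q=y_j$, $\alpha=\lambda^{s_j}$ and $v_{s_j}=0$. Stacking the resulting observer canonical forms gives a strict solution of order at most $2s_0+11p$.

*Part (c).* For (D), formula (2.6) gives a relation $v[L]=0$. It depends on $\eta_*$ because the filter reads the faulty sensor. For (I), some component $\psi_j$ depends on $\eta_*$, and (2.6) with $q=0$ and $\delta=-\psi_j$ gives such a relation. In both cases Proposition 3 applies.

Next suppose that (2.3) holds with $q=f$ on an open set, with $A$ Hurwitz. Then $v[L]=\alpha(0)f$ and $\alpha(0)\neq0$. So $v$ has a nonzero derivative in the direction $J$ at some point, say one with $f=f_0$. Proposition 3 applies to $v(\lambda,y+Jf_0)-\alpha(0)f_0$.

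Finally, suppose that (E) is solved on $\Omega$. On the union of the orbits through $\Omega$, which is open, define

$$T(x,f)=(I-e^{2\pi A})^{-1}\int_0^{2\pi}e^{A(2\pi-t)}\beta(y(t))\,dt,$$

where $y(t)$ is the output starting from $(x,f)$. This map is smooth. Along each plant trajectory, $T(x(t),f)$ is the unique $2\pi$-periodic solution of the filter, so $LT=AT+\beta(y)$. Every filter solution converges to this one. The periodic function $CT+\delta(y)-f$ therefore tends to zero, so it vanishes identically. This reduces (E) to the preceding case. □

*Remark 4.1*: The plants $\Sigma_P$ are generically observable, fault included, whether or not $P$ has a zero. What depends on the equation is whether that information can be extracted by a filter of the form (2.2).

## 5. Application: no existence test and no computable order bound

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It states that for every recursively enumerable set $S\subseteq\mathbb N$ there is an integer polynomial $R$ such that $\nu_1\in S$ if and only if $R(\nu_1,\dots,\nu_r)=0$ for some $\nu_2,\dots,\nu_r\in\mathbb N$.

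**Theorem 2:** *Let $S\subseteq\mathbb N$ be recursively enumerable. There is a family of processes (2.1), with fixed $n,p,H,J$ and*

$$F=F_0+\kappa F_1+\kappa^2F_2,\qquad \kappa\in\mathbb R,$$

*where $F_0,F_1,F_2$ are polynomial with integer coefficients, such that every member has the properties in Theorem 1(a) and:*

*(i) if $\kappa\in S$, then (E), (D) and (I) have global polynomial solutions, exact for (E) and strict for (I);*

*(ii) if $\kappa\notin S$, then none of them has a smooth solution of any order on any nonempty open set.*

*If $S$ is undecidable, then for each of the three problems no algorithm decides solvability from $\kappa\in\mathbb N$, and no computable function $B:\mathbb N\to\mathbb N$ bounds the least order of a solution for all $\kappa\in S$.*

**Proof:** Apply Theorem 1 to $P_\kappa=(\nu_1-\kappa)^2+R^2$, with a degree bound $m$ independent of $\kappa$. The dimensions of $\Sigma_{P_\kappa}$ depend only on $r$ and $m$. The parameter enters only through the coefficients $\ell_\omega\in\mathbb Z[\mathrm i][\kappa]$, which have degree at most two. The polynomial $P_\kappa$ has a zero in $\mathbb N^r$ exactly when $\kappa\in S$. This proves (i) and (ii).

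An algorithm for solvability would decide $S$. So would a computable bound $B$: by Theorem 1(c), it would suffice to evaluate $P_\kappa$ at the finitely many $\nu$ with $|\nu|\le B(\kappa)$. □

*Remark 5.1*: Every formulation that lies between (i) and (ii) is undecidable as well. One may ask for local or global solutions, for polynomial, analytic or smooth maps, and for immersions with or without an output diffeomorphism. By Theorem 1(c), the local design conditions for a stable estimator are also covered. The general problem with exo-systems and disturbance decoupling contains (2.1) as a special case, so it too is undecidable for filters (2.2).

*Remark 5.2*: Taking $S$ to be the set of primes gives a quadratic plant with one real parameter that admits a fault estimator (2.2) exactly when the parameter is a prime number.

## 6. Conclusions

For multi-output polynomial systems, the parity conditions for output injection cannot be turned into a terminating existence test over all orders. This applies to fault estimation, to fault detection, and to immersion into observer form. It persists for quadratic, periodic, generically observable plants of fixed dimension. A design procedure that always terminates must therefore limit the order, restrict the class of plants, or sometimes return no answer.

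The construction uses many outputs and nonlinear injection. The theorems make no claim about single-output systems or purely linear residual generators. They also do not cover observers with auxiliary nonlinear dynamics, or with a nonlinear readout of the filter state, as in Kazantzis & Kravaris (1998).

## References

Abramov, S. A., & Petkovšek, M. (2012). On polynomial solutions of linear partial differential and (q-)difference equations. In *Computer Algebra in Scientific Computing*. Springer.

Adler, A. (1969). Some recursively unsolvable problems in analysis. *Proc. Amer. Math. Soc.*, 22, 523–526.

Back, J., & Seo, J. H. (2004). Immersion of non-linear systems into linear systems up to output injection: characteristic equation approach. *Int. J. Control*, 77, 723–734.

Denef, J., & Lipshitz, L. (1984). Power series solutions of algebraic differential equations. *Math. Ann.*, 267, 213–238.

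Jouan, P. (2003). Immersion of nonlinear systems into linear systems modulo output injection. *SIAM J. Control Optim.*, 41, 1756–1778.

Kazantzis, N., & Kravaris, C. (1998). Nonlinear observer design using Lyapunov's auxiliary theorem. *Systems Control Lett.*, 34, 241–247.

Kravaris, C., & Venkateswaran, S. (2021). Functional observers with linear error dynamics for nonlinear systems. arXiv:2101.11148.

Krener, A. J., & Isidori, A. (1983). Linearization by output injection and nonlinear observers. *Systems Control Lett.*, 3, 47–52.

Krener, A. J., & Respondek, W. (1985). Nonlinear observers with linearizable error dynamics. *SIAM J. Control Optim.*, 23, 197–216.

Lévine, J., & Marino, R. (1986). Nonlinear system immersion, observers and finite-dimensional filters. *Systems Control Lett.*, 7, 133–142.

Matiyasevich, Yu. V. (1993). *Hilbert's Tenth Problem*. MIT Press.

Venkateswaran, S., & Kravaris, C. (2025). Design of linear residual generators for combined fault detection and estimation in nonlinear systems. arXiv:2512.24484.

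Xu, H., Shao, X., & Liu, S. (2026). Simple verification and implementation of observer error dynamics linearization: a Pascal's triangle–Hessian matrix criterion. arXiv:2608.18804.

Yu, K., Jo, N.-H., & Seo, J. H. (2006). On the number of integrators needed for dynamic observer error linearization via integrators. *IEICE Trans. Fundamentals*, E89-A, 817–821.
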